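# Contextual Decision-making with Smooth Parametric Models and the Minimax Price of Curvature

Claude

*Autonomous unpublished manuscript*

We study online contextual decision-making over $N$ rounds when the response follows a nonlinear regression model whose $d$ parameters are identifiable from exploratory data. Once $N$ exceeds a polynomial in the problem parameters, we determine the minimax regret up to logarithmic factors for every modulus of continuity of the model's Hessian. With well-conditioned exploration and a Lipschitz Hessian, the rate is $d\sqrt N$, as for linear models, even with adversarial contexts and infinitely many decisions. If the Hessian is only bounded, the rate is $d^{5/4}\sqrt N$. A single algorithm attains all the rates. It calls a least-squares oracle once and afterwards solves only convex programs.

*Key words*: contextual optimization; nonlinear bandits; minimax regret; optimal design; linearization error

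## 1. Introduction

A common way to make decisions with a nonlinear prediction model is to linearize it. One fits the parameter, replaces the model by its tangent at the estimate, and borrows the exploration rule of a linear bandit. Cao and Gao [3] develop this idea for general parametric models in which the observed response need not be the reward. Under a one-point convexity condition, their optimistic algorithm has regret $\tilde O(d^{3/2}\sqrt N)$ after a phase of forced exploration. They point out that this exceeds the rate $d\sqrt N$ of linear and generalized linear models [1, 5, 8]. This raises the question of how much nonlinearity really costs.

A short calculation locates the difficulty. Suppose an exploratory observation carries Fisher information at least $\lambda I$. Gradients of norm at most one force $\lambda\le 1/d$. After $\tau$ such observations, the parameter is known to within a radius $\rho$ with $\rho^2\approx d/(\lambda\tau)$, and the tangent model is accurate to $\rho^2$. A linear bandit with misspecification $\rho^2$ can lose $\sqrt d\,\rho^2$ per round [6, 16]. Balancing $\tau$ against $N\sqrt d\,\rho^2$ gives $d^{3/4}\sqrt{N/\lambda}$, which is at best $d^{5/4}\sqrt N$.

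However, a Taylor remainder is a known function of the same $d$ parameters, so lower bounds for arbitrary misspecification do not apply to it. We show that the factor $\sqrt d$ multiplies only the *variation* of the Hessian, and not its size. Our contributions are the following.

(I) We give an algorithm whose regret is $O(\sqrt{dN/\lambda}\,\log N)$ when the Hessian is Lipschitz (Section 4). For $\lambda\asymp1/d$ this is the linear rate. No convexity or generalized linear structure is assumed.

(II) We construct well-specified models with bounded Hessian on which every policy has regret $\tilde\Omega(d^{3/4}\sqrt{N/\lambda})$ (Section 5). Thus bounded derivatives and identifiability alone do not permit the linear rate.

(III) Both statements are cases of one formula, which gives the minimax regret for every modulus of continuity of the Hessian (Theorem 1).

The construction in (II) uses contexts that react to past responses, and it is not one-point convex. The case of independent contexts with a merely bounded Hessian remains open.

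### Related Literature

*Nonlinear Parametric Bandits.* The closest work is [3], from which we take the separation of reward and response and the assumption linking them. Liu and Wang [17] also combine exploration with gradient-based ellipsoids, and obtain $\sqrt N$ regret with a higher power of $d$. Recent studies treat parametric models through kernels [19] and known losses composed with linear models [2]. Eluder-dimension bounds [21] cover general classes, but bounded derivatives do not make that dimension polynomial in $d$. The rate $d\sqrt N$ is known for phase retrieval on the ball [15] and, after a burn-in, for ridge functions on the ball [20]. Explore-then-refine methods for low-rank bandits [11, 12] linearize in a similar way, and we compare with them in Section 6.

*Misspecified Linear Bandits.* Regret $\tilde O(d\sqrt N+\varepsilon\sqrt d\,N)$ is attainable under misspecification $\varepsilon$ [10, 16], which gives the benchmark computed above. Our lower bound borrows from [6, 16] the idea of erasing small inner products. It borrows from smooth functional estimation [14, 18] the idea of placing bumps on a separated code.

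*Online Learning and Design.* Our update is Gaussian exponential weighting with quadratic surrogate losses and a projection [23]. Related updates appear in bandit convex optimization [9]. Our decision rule uses one of Kiefer's design criteria [13], where [10] uses the log-determinant. The curvature correction was suggested by stochastic localization [7], in which linear observations move a covariance at a speed set by third moments.

Section 2 states the model and the main theorem. Section 3 describes the use of exploratory data, and Section 4 presents the algorithm. Section 5 gives the lower bounds, and Section 6 two applications. Full proofs follow the references.

## 2. Smooth Models for Contextual Decision-making

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Derivatives are taken in $\theta$. The symbol $[y]_t$ denotes $y$ clipped to $[-t,t]$. The letters $c,C$ denote positive absolute constants.

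### 2.1. Setting and Assumptions

The unknown parameter $\theta^*$ lies in a known compact subset $\Theta$ of the unit ball of $\mathbb R^d$. In round $n$ the decision-maker sees a context $X_n$, chooses $A_n$ from a compact set $\mathcal A(X_n)$, and observes
$$Y_n=f_{\theta^*}(X_n,A_n)+\epsilon_n .$$
The context may depend on $\theta^*$ and on the whole past. The expected reward is $r_{\theta^*}(X_n,A_n)$, and $r=f$ is the bandit case. The functions $r$, $f$ and the derivatives of $f$ are known, measurable, and continuous in the decision. We measure performance by
$$\mathsf{Regret}_N=\mathbb E\sum_{n=1}^N\Big(\max_{a\in\mathcal A(X_n)}r_{\theta^*}(X_n,a)-r_{\theta^*}(X_n,A_n)\Big).$$

Fix $\lambda\in(0,1/d]$ and a concave nondecreasing function $\omega:(0,\infty)\to[0,2]$. The following assumptions are imposed for every $\theta^*\in\Theta$.

**Assumption 1.** *Given the past and $(X_n,A_n)$, the noise satisfies $\mathbb E e^{t\epsilon_n}\le e^{t^2/2}$ for all real $t$.*

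**Assumption 2.** *For every $(x,a)$, the function $\theta\mapsto f_\theta(x,a)$ is twice continuously differentiable on the ball of radius $2$. On that ball,*
$$|\nabla f_\theta|\le1,\qquad\|\nabla^2f_\theta\|\le1,\qquad\|\nabla^2f_\theta-\nabla^2f_{\theta'}\|\le\omega(|\theta-\theta'|).$$

With $\omega\equiv2$ the last condition is vacuous.

**Assumption 3.** *At the start of any round the decision-maker may request an exploratory draw. The pair $(X_n,A_n)$ is then drawn from a fixed, possibly unknown, distribution $\mathcal D$, independently of the past. With $J(\theta)=\mathbb E_{\mathcal D}[\nabla f_\theta\nabla f_\theta^\top]$,*
$$J(\theta^*)\succeq\lambda I,\qquad\mathbb E_{\mathcal D}(f_\theta-f_{\theta^*})^2\ge\lambda|\theta-\theta^*|^2\quad\text{for all }\theta\in\Theta.$$

Exploratory rounds count toward the regret. The assumption covers adversarial contexts with a fixed menu of experiments always available. It also covers i.i.d. contexts with a random exploration policy, as in [3, Corollary 3]. In that setting, with the identity link, one-point convexity with constant $\alpha$ gives $|f_\theta-f_{\theta^*}|\ge\alpha|\nabla f_\theta^\top(\theta-\theta^*)|$. The eigenvalue condition of [3] then implies our second inequality up to the factor $\alpha^2$.

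**Assumption 4.** *For all $(x,a)$ and $|\theta|\le2$, we have $|r_{\theta^*}|\le2$ and*
$$|r_\theta-r_{\theta^*}|\le|f_\theta-f_{\theta^*}|+|\theta-\theta^*|^2 .$$

This is a normalized form of [3, Assumption 4]. We use it only near $\theta^*$.

### 2.2. The Minimax Rate

Let $\rho$ be the unique positive solution of the following equation, and let $\Psi$ be the common value of its two sides:
$$\Psi:=\frac{d}{\lambda\rho^2}=N\rho^2\big(1+\sqrt d\,\omega(\rho)\big).\tag{1}$$
The first expression is the cost of locating $\theta^*$ to within $\rho$. The second turns out to be the cost of acting with that accuracy.

Let $\mathsf{Regret}^*_N$ be the supremum, over models satisfying Assumptions 2–4, of the smallest worst-case regret of a policy that knows the model. The worst case is over $\theta^*$, the contexts, and noise satisfying Assumption 1.

**Theorem 1 (Minimax regret).** *There are absolute constants $C_0,d_0$ such that, for $d\ge d_0$ and $N\ge C_0d^3\lambda^{-5}$,*
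$$\frac{c\,\Psi}{\sqrt{\log N}}\le\mathsf{Regret}_N^*\le C\,\Psi\log N .$$
*The upper bound holds for every $d\ge1$.*

Equation (1) gives $\Psi^2=(dN/\lambda)(1+\sqrt d\,\omega(\rho))$. In the range of the theorem, the two main cases are as follows.

| Hessian | Order of $\Psi$ | At $\lambda\asymp1/d$ |
|---|---|---|
| Lipschitz: $\omega(t)=\min(2,t)$ | $\sqrt{dN/\lambda}$ | $d\sqrt N$ |
| Only bounded: $\omega\equiv2$ | $d^{3/4}\sqrt{N/\lambda}$ | $d^{5/4}\sqrt N$ |

More generally, the first rate applies whenever $\omega(\rho)\le d^{-1/2}$. For a fixed model whose Hessian is jointly continuous on a compact domain, this holds for all large $N$.

From now on we assume $N\ge C_0d^3\lambda^{-5}$ with $C_0$ large. Then $d/\lambda\le N^{1/4}$, and (1) yields
$$(3N)^{-1/4}\le\rho\le C_0^{-1/4}\frac{\lambda}{\sqrt d},\qquad\rho^2\le N^{-3/8},\qquad\Psi\le2N^{3/4}.\tag{2}$$

## 3. Radius Selection and Exploratory Estimates

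Set $\tau=\lceil C_1\Psi\log N\rceil$ for a large absolute constant $C_1$. From $\tau$ exploratory draws, compute a least-squares estimate $\theta_0$ over $\Theta$. From $\tau$ further draws, compute the empirical average $\hat J$ of $\nabla f_{\theta_0}\nabla f_{\theta_0}^\top$.

**Lemma 1.** *With probability at least $1-3/N$, the following event holds:*
$$\mathcal E=\big\{|\theta_0-\theta^*|\le\rho,\ \|\hat J-J(\theta_0)\|\le\rho\big\}.$$

Later contexts can adapt to these initial data, so we will also need occasional fresh information. Given a current estimate $m$, one new exploratory observation $(X,A,Y)$ produces
$$Z=\hat J^{-1}\nabla f_m(X,A)\,\big[Y-f_m(X,A)\big]_{4\sqrt{\log N}}.\tag{3}$$
This is a very noisy but nearly unbiased estimate of $\theta^*-m$.

**Lemma 2.** *Suppose $\mathcal E$ holds and $|m-\theta_0|\le\sqrt2\rho$. Then, conditionally on the past,*
$$|\mathbb EZ-(\theta^*-m)|\le\frac{C\rho}{\sqrt d},\qquad\mathbb E[ZZ^\top]\preceq\frac8\lambda I,\qquad|Z|\le\frac{8\sqrt{\log N}}\lambda .$$

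Both lemmas are proved in Appendix EC.1.

## 4. Curvature-corrected Optimistic Design

The algorithm represents its uncertainty by a Gaussian $q=\mathcal N(m,\Sigma)$ in the family
$$\mathcal K=\big\{\mathcal N(m,\Sigma):\ |m-\theta_0|^2+\operatorname{tr}\Sigma\le2\rho^2,\ \ \Sigma\succeq s^2I\big\},\qquad s=\rho^2/d .$$
For the current $q$ and context $x$, write
$$u(\theta)=\Sigma^{-1/2}(\theta-m),\quad u_*=u(\theta^*),\quad\varphi_a=\Sigma^{1/2}\nabla f_m(x,a),\quad H_a=\nabla^2f_m(x,a).$$

### 4.1. The Decision Rule

The decision is drawn from a distribution $p$ on $\mathcal A(x)$ that solves the concave program
$$\max_p\ \ \mathbb E_{a\sim p}\,r_m(x,a)+\operatorname{tr}R_p,\qquad R_p=\big(\mathbb E_{a\sim p}\,\varphi_a\varphi_a^\top\big)^{1/2}.\tag{OD}$$
A finitely supported maximizer exists by compactness and Carathéodory's theorem.

**Example 1 (Connection with linearized optimism).** If $p$ is a point mass at $a$, the objective equals $r_m(x,a)+|\Sigma^{1/2}\nabla f_m(x,a)|$. For $r=f$ this has the form of the linearized upper confidence bound of [3]. Program (OD) additionally rewards spreading the gradients over many directions. ♣

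Write $R=R_p$ at the maximizer, and put $w_a=R^+\varphi_a$, where $R^+$ is the pseudo-inverse. Then
$$\mathbb E_p[w_aw_a^\top]\preceq I,\qquad\mathbb E_p[w_a\varphi_a^\top]=R.\tag{4}$$

**Lemma 3.** *Suppose $\mathcal E$ holds and $q\in\mathcal K$. The expected one-round regret of $p$ is at most $W+27\rho^2$, where*
$$W=\operatorname{tr}R+u_*^\top Ru_* .$$

### 4.2. The Update

Let $\eta=\lambda\rho^2$. Given the decision $A$, its response $Y$, and a vector $Z$, define the quadratic function
$$\begin{aligned}\ell(\theta)={}&\eta\,u(\theta)^\top Ru(\theta)-2\eta\,\big(Y-f_m(x,A)\big)\langle w_A,u(\theta)\rangle\\&+\lambda\,\mathbb E_{a\sim p}\big[\langle w_a,u(\theta)\rangle\,(\theta-m)^\top H_aZ\big].\end{aligned}\tag{5}$$

**Algorithm 1.** Compute $\theta_0$ and $\hat J$, and set $q=\mathcal N(\theta_0,\rho^2I/d)$. Repeat the following steps until the horizon ends.

1. Observe the context, solve (OD), play $A\sim p$, and observe $Y$.
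2. With probability $\rho^2$, spend the next round on an exploratory draw and compute $Z$ by (3). Otherwise set $Z=0$.
3. Let $\tilde q\propto q\,e^{-\ell}$, and replace $q$ by $\arg\min_{q'\in\mathcal K}\mathrm{KL}(q'\|\tilde q)$.

On $\mathcal E$ all steps are well defined and $\tilde q$ is Gaussian. If a step is undefined, the algorithm acts arbitrarily from then on. The projection is a convex log-determinant program in the first two moments.

The second line of (5) is the curvature correction. The residual $Y-f_m$ contains the term $\frac12\Delta^\top H_A\Delta$, where $\Delta=\theta^*-m$. This puts a cubic bias into the first line of (5) at $\theta=\theta^*$. The bias can be as large as $\eta|u_*|\rho^2\approx\eta\sqrt d\,\rho^2$, which is the amplification described in Section 1.

The correction supplies two of the three factors of $\Delta$ through the argument $\theta$, and the third through $Z$. It therefore cancels the cubic bias while keeping $\ell$ quadratic. By (4), its variance is controlled by $\operatorname{tr}\Sigma$ with no further factor of $d$.

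### 4.3. Performance Guarantees

Let $q^*=\mathcal N(\theta^*,s^2I)$, which belongs to $\mathcal K$ on $\mathcal E$. Let $D$ and $D^+$ be the values of $\mathrm{KL}(q^*\|q)$ before and after one iteration.

**Lemma 4.** *On $\mathcal E$, conditionally on the past and the current context,*
$$\mathbb ED^+\le D-\eta W+\frac CN\big(d+\sqrt{dD}\big).$$

Initially $D=O(d\log N)$. Summing Lemma 4 bounds the total of $W$ by $O(d\log N/\eta)=O(\Psi\log N)$. Together with Lemma 3, this gives the following result. Appendix EC.2 contains the proofs.

**Theorem 2 (Regret of Algorithm 1).** *Under Assumptions 1–4, Algorithm 1 satisfies $\mathsf{Regret}_N\le C\,\Psi\log N$.*

## 5. Lower Bounds

**Theorem 3.** *Let $d\ge d_0$, and let the noise be standard Gaussian.*

(I) *There is a model satisfying Assumptions 2–4 on which every policy has worst-case regret at least $cN\rho^2$.*

(II) *If $\log N\le d/200$, there is such a model on which every policy has worst-case regret at least*
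$$cN\rho^2\,\omega(\rho)\sqrt{d/\log N}.$$
*In this model $r=f$, the set $\Theta$ is the unit ball, and each ordinary context is a known function of past observations.*

For part (II), we draw $\theta^*$ from a $\rho$-separated code. Each context offers all unit vectors $a$, with reward approximately proportional to $\langle a,\theta-x\rangle$, where $x$ tracks the decision-maker's current knowledge. The best $a$ has an inner product of order $\rho$. Any $a$ that the decision-maker can find has an inner product of order at most $\rho\sqrt{\log N/d}$. Bumps of height of order $\rho^2\omega(\rho)$ at the codewords erase these small signals exactly.

The proof is in Appendix EC.3, which also derives Theorem 1.

## 6. Applications

### 6.1. Pricing with Nonlinear Demand

Let $f_\theta(x,a)\in[0,1]$ be the expected demand at price $a\in[0,1]$. The revenue $r_\theta=af_\theta$ satisfies Assumption 4. So does any reward $g(x,a,f_\theta(x,a))$ with $|g|\le2$ that is $1$-Lipschitz in its last argument, such as revenue net of a suitably scaled congestion cost. Theorem 2 then applies to every demand model satisfying Assumptions 1–3. The optimal price need not be unique or vary smoothly with $\theta$.

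### 6.2. Rank-One Matrix Estimation

Let $\Theta=\{\theta\ge0:\frac12\le|\theta|\le1\}$ and $r_\theta(A)=f_\theta(A)=\theta^\top A\theta$. Each context offers an arbitrary compact set of symmetric matrices with $\|A\|\le1/4$. Exploratory draws use $A=(O+O^\top)/8$, where $O$ is a Haar orthogonal matrix.

Assumption 2 holds with $\omega=0$. For symmetric $M$ we have $\mathbb E\langle A,M\rangle^2=\|M\|_F^2/(16d)$. This gives $J(\theta)\succeq I/(32d)$ on $\Theta$. Moreover, for $\theta,\vartheta\in\Theta$,
$$\|\theta\theta^\top-\vartheta\vartheta^\top\|_F^2\ge\tfrac12|\theta+\vartheta|^2|\theta-\vartheta|^2\ge\tfrac14|\theta-\vartheta|^2 .$$
Hence Assumption 3 holds with $\lambda=1/(64d)$, and the regret is $O(d\sqrt N\log N)$ for $N\ge Cd^8$.

For fixed operator-norm-bounded decision sets, the explore-then-refine bound of [11] is $\tilde O(d^{5/4}\sqrt N)$ under the most favorable exploration geometry. That bound covers general ranks. In the present model, we remove its factor $d^{1/4}$ and allow adversarial decision sets.

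## 7. Concluding Remarks

For identifiable models at long horizons, the minimax cost of nonlinearity is given by equation (1). Two questions remain. Can the rate $d^{5/4}\sqrt N$ occur with i.i.d. contexts? And how far can the requirement $N\gtrsim d^3\lambda^{-5}$, which we have not optimized, be relaxed?

## References

[1] Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

[2] Baumgärtner K, Simpson L, Diehl M (2026) Gray-box optimization using optimism in the face of uncertainty. *arXiv:2606.17726*.

[3] Cao J, Gao R (2021) Contextual decision-making under parametric uncertainty and data-driven optimistic optimization. *Preprint*.

[4] Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games* (Cambridge University Press).

[5] Dani V, Hayes TP, Kakade SM (2008) Stochastic linear optimization under bandit feedback. *COLT*.

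[6] Du SS, Kakade SM, Wang R, Yang LF (2020) Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

[7] Eldan R (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23.

[8] Filippi S, Cappé O, Garivier A, Szepesvári C (2010) Parametric bandits: The generalized linear case. *NeurIPS*.

[9] Fokkema H, van der Hoeven D, Lattimore T, Mayo JJ (2024) Online Newton method for bandit convex optimisation. *COLT*.

[10] Foster DJ, Gentile C, Mohri M, Zimmert J (2020) Adapting to misspecification in contextual bandits. *NeurIPS*.

[11] Jang K, Zhang C, Jun KS (2024) Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*.

[12] Jun KS, Willett R, Wright S, Nowak R (2019) Bilinear bandits with low-rank structure. *ICML*.

[13] Kiefer J (1974) General equivalence theory for optimum designs (approximate theory). *Annals of Statistics* 2.

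[14] Koltchinskii V, Zhilova M (2021) Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 57.

[15] Lattimore T, Hao B (2021) Bandit phase retrieval. *NeurIPS*.

[16] Lattimore T, Szepesvári C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

[17] Liu C, Wang YX (2023) Global optimization with parametric function approximation. *ICML*.

[18] Nemirovski A (2000) Topics in non-parametric statistics. *École d'Été de Probabilités de Saint-Flour XXVIII* (Springer).

[19] Oliveira R (2026) Kernel-based guarantees for nonlinear parametric models in Bayesian optimization. *arXiv:2605.13160*.

[20] Rajaraman N, Han Y, Jiao J, Ramchandran K (2024) Statistical complexity and optimal algorithms for non-linear ridge bandits. *Annals of Statistics* 52.

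[21] Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39.

[22] Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

[23] van der Hoeven D, van Erven T, Kotłowski W (2018) The many faces of exponential weights in online learning. *COLT*.

[24] Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

# Proofs of Statements

## Appendix EC.1: Proofs for Section 3

*Proof of Lemma 1.* By (2), $\tau\le N$. Put $g_\theta=f_\theta-f_{\theta^*}$, so that $|g_\theta|\le2$ on $\Theta$. The excess squared loss on the first sample is
$$E(\theta)=\sum_{i\le\tau}\big(g_\theta^2-2\epsilon_ig_\theta\big)(X_i,A_i).$$
Assumptions 1 and 3, together with $e^{-y}\le1-y/2$ on $[0,1]$, give
$$\mathbb Ee^{-E(\theta)/4}\le\big(\mathbb E_{\mathcal D}e^{-g_\theta^2/8}\big)^\tau\le e^{-\tau\lambda|\theta-\theta^*|^2/16}.$$

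Take a $1/N$-net of $\Theta$ consisting of at most $(3N)^d$ points of $\Theta$. By Markov's inequality and union bounds, with probability at least $1-2/N$ we have $\max_i|\epsilon_i|\le2\sqrt{\log(2N)}$, and every net point satisfies
$$E(\theta)\ge\tfrac14\tau\lambda|\theta-\theta^*|^2-Cd\log N .$$
Since $E(\theta_0)\le0$, the net point $\theta$ nearest to $\theta_0$ has $E(\theta)\le4+2\max_i|\epsilon_i|$. Hence $|\theta-\theta^*|^2\le Cd\log N/(\lambda\tau)\le\rho^2/4$ for large $C_1$. As $1/N\le\rho/2$, we obtain $|\theta_0-\theta^*|\le\rho$.

For $\hat J$ we use the matrix Hoeffding inequality [22]. It states that an average of $\tau$ independent centered symmetric $d\times d$ matrices of norm at most one has norm above $\rho$ with probability at most $2de^{-\tau\rho^2/8}$. This is at most $1/N$, because $\tau\rho^2\ge C_1\log N$. □

*Proof of Lemma 2.* Put $\Delta=\theta^*-m$, so that $|\Delta|\le3\rho$. The map $J$ is $2$-Lipschitz in operator norm. Therefore $\hat J$ is within $4\rho\le\lambda/2$ of both $J(\theta^*)$ and $J(m)$, and
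$$\hat J\succeq\tfrac\lambda2I,\qquad J(m)\preceq2\hat J .$$
The first inequality gives the bound on $|Z|$. Given $(X,A)$, the residual $Y-f_m$ has second moment at most $1+9\rho^2\le2$. Hence
$$\mathbb EZZ^\top\preceq2\hat J^{-1}J(m)\hat J^{-1}\preceq(8/\lambda)I .$$

By the sub-Gaussian tail bound, clipping changes the conditional mean of the residual by at most $CN^{-4}\le C\rho^2$. By Taylor's theorem, the clipped residual thus has conditional mean $\nabla f_m^\top\Delta+O(\rho^2)$. It follows that
$$\hat J\,\mathbb EZ=J(m)\Delta+O(\rho^2)=\hat J\Delta+O(\rho^2),$$
with errors measured in Euclidean norm. So $|\mathbb EZ-\Delta|\le C\rho^2/\lambda\le C\rho/\sqrt d$ by (2). □

## Appendix EC.2: Proofs for Section 4

### EC.2.1. Proof of Lemma 3

We first show that every $\varphi_a$ lies in the range of $R$. Suppose some $\varphi_a$ does not, and let $k=\operatorname{rank}R$. Moving mass $t\le1/2$ to $a$ replaces $R^2$ by $(1-t)R^2+t\varphi_a\varphi_a^\top$. The top $k$ eigenvalues of this matrix are at least $1-t$ times those of $R^2$. The next one is at least $t$ times the $(k+1)$-st eigenvalue of $R^2+\varphi_a\varphi_a^\top$, which is positive. The objective therefore gains order $\sqrt t$ and loses $O(t)$, contradicting optimality.

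Thus $R$ is positive definite on the span of the $\varphi_a$, and we can differentiate the objective toward any point mass. Suppressing $x$, this gives
$$r_m(a)-\mathbb E_pr_m+\tfrac12\varphi_a^\top R^+\varphi_a\le\tfrac12\operatorname{tr}R\qquad\text{for all }a.\tag{EC.1}$$
Assumption 4, Taylor's theorem and Young's inequality give
$$|r_{\theta^*}(a)-r_m(a)|\le|\langle\varphi_a,u_*\rangle|+\tfrac32|\Delta|^2\le\tfrac12\varphi_a^\top R^+\varphi_a+\tfrac12u_*^\top Ru_*+\tfrac32|\Delta|^2 .$$
Apply this to an optimal decision, and also on average under $p$. By (EC.1) and the identity $\mathbb E_p\varphi_a^\top R^+\varphi_a=\operatorname{tr}R$, the regret is at most $W+3|\Delta|^2\le W+27\rho^2$. □

### EC.2.2. Proof of Lemma 4

Expectations without a subscript are conditional on the past and the current context. Let $\bar Z$ be the mean of $Z$ given that Step 2 explores. Then $\mathbb E[\lambda Z]=\eta\bar Z$. By Lemma 2, $|\bar Z-\Delta|\le C\rho/\sqrt d$ and $|\bar Z|\le C\rho$.

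*Step 1: the normalizing constant.* In the variable $u$, we have $\ell=\langle b,u\rangle+u^\top Bu$, where
$$b=-2\eta(Y-f_m)w_A,\qquad B=\eta R+\tfrac\lambda2(S+S^\top),\qquad S=\mathbb E_p\big[w_a(\Sigma^{1/2}H_aZ)^\top\big].$$
By (4), $|\mathbb E_p[w_ag(a)]|^2\le\mathbb E_pg^2$ for every scalar function $g$. Applying this to each column of $S$ gives
$$\|S\|_F^2\le\mathbb E_p|\Sigma^{1/2}H_aZ|^2.\tag{EC.2}$$
Also $R^2\preceq\Sigma$, so $\|R\|_F^2\le2\rho^2$. Lemma 2 and (2) now show that $\|B\|\le C\rho\sqrt{\log N}\le1/4$ always. Hence $\tilde q$ is Gaussian, and
$$\begin{aligned}\Lambda:=\log\mathbb E_qe^{-(\ell-\mathbb E_q\ell)}&=\operatorname{tr}B-\tfrac12\log\det(I+2B)+\tfrac12b^\top(I+2B)^{-1}b\\&\le2\|B\|_F^2+|b|^2 .\end{aligned}$$

By (4), $\mathbb E|b|^2\le8\eta^2d\le8\eta\rho^2$, since $\lambda d\le1$. Step 2 of the algorithm explores with probability $\rho^2$, so (EC.2) and Lemma 2 give
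$$\lambda^2\,\mathbb E\|S\|_F^2\le\lambda^2\rho^2\cdot\frac8\lambda\operatorname{tr}\Sigma\le16\eta\rho^2 .$$
Therefore
$$\mathbb E\Lambda\le C\eta\rho^2.\tag{EC.3}$$

*Step 2: cancellation of the cubic term.* Taylor's theorem gives
$$f_{\theta^*}(a)-f_m(a)=\langle\varphi_a,u_*\rangle+\tfrac12\Delta^\top H_a\Delta+e_a .$$
Here $|e_a|\le\frac12|\Delta|^2\omega(3\rho)\le C\rho^2\omega(\rho)$, because concavity implies $\omega(3\rho)\le3\omega(\rho)$. Under $q$ the vector $u$ is standard Gaussian, so $\mathbb E_q\ell=\operatorname{tr}B$. Substituting into (5) and using (4), we get
$$\begin{aligned}\frac1\eta\,\mathbb E\big[\mathbb E_q\ell-\ell(\theta^*)\big]=W&+\mathbb E_p\big[w_a^\top\Sigma^{1/2}H_a\bar Z\big]\\&+\mathbb E_p\Big[\langle w_a,u_*\rangle\big(\Delta^\top H_a(\Delta-\bar Z)+2e_a\big)\Big].\end{aligned}$$
By (4), the second term has absolute value at most $\sqrt{\operatorname{tr}\Sigma}\,|\bar Z|\le C\rho^2$. The third has absolute value at most
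$$C|u_*|\,\rho^2\big(d^{-1/2}+\omega(\rho)\big)=C|u_*|\frac{\Psi}{N\sqrt d}.$$
Since $\eta\Psi=d$, we conclude that
$$\mathbb E\big[\mathbb E_q\ell-\ell(\theta^*)\big]\ge\eta W-C\eta\rho^2-C|u_*|\sqrt d/N.\tag{EC.4}$$

*Step 3: passing from $\theta^*$ to $q^*$.* We have $\mathbb E_{q^*}\ell-\ell(\theta^*)=s^2\operatorname{tr}(\Sigma^{-1}B)$. The square root is operator monotone, so $R\preceq\Sigma^{1/2}$. Using $\Sigma\succeq s^2I$,
$$\begin{aligned}\mathbb E\big[\mathbb E_{q^*}\ell-\ell(\theta^*)\big]&\le\eta s^2\Big(\operatorname{tr}\Sigma^{-1/2}+\mathbb E_p\big[w_a^\top\Sigma^{-1/2}H_a\bar Z\big]\Big)\\&\le\eta s\big(d+\sqrt d\,|\bar Z|\big)\le C\eta\rho^2.\end{aligned}\tag{EC.5}$$

*Step 4: the projection.* Use the coordinates $(m,M)$ with $M=\Sigma+mm^\top$. The set $\mathcal K$ is compact and convex in these coordinates, being defined by one linear inequality and $M-s^2I\succeq mm^\top$. Relative entropy between Gaussians is the Bregman divergence of the convex function $-\frac12\log\det(M-mm^\top)$.

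A Bregman projection onto a convex set does not increase the divergence from any point of that set [4, Lemma 11.3]. Hence
$$D^+\le\mathrm{KL}(q^*\|\tilde q)=D-(\mathbb E_q\ell-\mathbb E_{q^*}\ell)+\Lambda .$$
The formula for Gaussian relative entropy gives $|u_*|^2\le2D$. Also $\eta\rho^2\le\eta\Psi/N=d/N$. Combining these facts with (EC.3)–(EC.5) proves the lemma. □

### EC.2.3. Proof of Theorem 2

Each round costs at most $4$. The exploratory rounds therefore cost at most $4(2\tau+N\rho^2)\le C\Psi\log N$ in expectation. The failure of $\mathcal E$ contributes at most $12$.

Condition on initial data satisfying $\mathcal E$. Continue the algorithm past the horizon, with arbitrary contexts, until it has completed $N$ iterations. This can only increase the regret. Let $D_t$ and $W_t$ denote the values of $D$ and $W$ in iteration $t$. By (2),
$$D_1\le\tfrac12\Big(\rho^2+d\,|\theta^*-\theta_0|^2/\rho^2+d\log(d/\rho^2)\Big)\le Cd\log N .$$
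Put $\bar D=\max_{t\le N+1}\mathbb ED_t$, which is finite because $\mathcal K$ is compact. Summing Lemma 4 and applying Jensen's inequality gives, for every $k\le N$,
$$\mathbb ED_{k+1}+\eta\sum_{t\le k}\mathbb EW_t\le Cd\log N+C\sqrt{d\bar D}.$$
Since $W_t\ge0$, this first shows that $\bar D\le Cd\log N$. Taking $k=N$ then gives $\sum_t\mathbb EW_t\le Cd\log N/\eta=C\Psi\log N$. Lemma 3 and $N\rho^2\le\Psi$ complete the proof. □

## Appendix EC.3: Proofs for Section 5

### EC.3.1. Common Ingredients

Put $\sigma=\rho/\sqrt d$ and $\kappa=\sqrt{\lambda d}\le1$, so that $\kappa^2\sigma^2=d/\Psi$. Let $\mathcal Q=\{-\sigma,\sigma\}^d$.

**Lemma EC.1.** *For $d\ge d_0$ there is a set $\mathcal C\subset\mathcal Q$ of $\lfloor e^{d/20}\rfloor$ points with pairwise distances at least $\rho$. Moreover, the uniform distributions on $\mathcal C$ and $\mathcal Q$ differ by at most $e^{-d/50}$ on every intersection of two open half-spaces.*

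*Proof.* Draw $K=\lfloor e^{d/20}\rfloor$ independent uniform points of $\mathcal Q$. By Hoeffding's inequality, a given pair differs in fewer than $d/4$ coordinates with probability at most $e^{-d/8}$. So separation fails with probability at most $e^{-d/40}$.

For a class of sets of VC dimension $V$, the expected largest discrepancy of $K$ independent samples is at most $C\sqrt{V/K}$ [24, Theorem 8.3.23]. Here $V\le Cd$. By Markov's inequality, both properties hold with positive probability for large $d$. □

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/8,\infty)$. For $z\in\mathcal C$ define
$$\psi_z(\theta)=\chi\big(|\theta-z|^2/\rho^2\big).$$
These bumps have disjoint supports. For $j\le3$, their $j$-th derivatives have operator norm at most $C\rho^{-j}$.

Both models below include *probe* decisions $i\in\{1,\dots,d\}$ in every context, with
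$$f_\theta(x,i)=r_\theta(x,i)=-1+\kappa\theta_i .$$
The distribution $\mathcal D$ chooses a uniform probe in a fixed context, so Assumption 3 holds with equality. We draw $\theta^*$ uniformly from $\mathcal C$ and bound the average regret from below. In both models the best reward is nonnegative, so each probe costs at least $1/2$.

### EC.3.2. Proof of Theorem 3(I)

Take $\Theta=\mathcal C$ and a single context. Add one decision for each $z\in\mathcal C$, with $f_\theta(z)=0$ and $r_\theta(z)=c_0\rho^2\psi_z(\theta)$. These rewards have zero gradient at every codeword, and their Hessians have norm at most $Cc_0$. Assumption 4 therefore holds for small $c_0$. Assumption 2 holds because $f$ is affine.

If the expected number of probes is at least $\Psi/100$, the regret is at least $\Psi/200\ge N\rho^2/200$.

Otherwise, compare with the experiment in which probes have mean $-1$. By the chain rule, each probe contributes relative entropy $\kappa^2\sigma^2/2=d/(2\Psi)$. The mutual information between $\theta^*$ and the history is thus at most $d/200$. Fano's inequality gives
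$$\mathbb P(A_n=\theta^*)\le\frac{d/200+\log2}{\log|\mathcal C|}\le\frac12$$
for every $n$. The regret is then at least $c_0N\rho^2/2$. □

### EC.3.3. Proof of Theorem 3(II)

*The model.* Set
$$h=\sigma\sqrt{2\log(80N)},\qquad L=c_0\rho^2\omega(\rho)/h .$$
The condition $\log N\le d/200$ gives $h\le\rho/4$, and (2) gives $L\le2c_0\rho\sqrt d\le2c_0$. Contexts are points $x\in[-\sigma,\sigma]^d$. Besides the probes, the decisions are the unit vectors $a$, with
$$r_\theta(x,a)=f_\theta(x,a)=L\Big(\langle a,\theta-x\rangle-\sum_{z\in\mathcal C}\big[\langle a,z-x\rangle\big]_h\,\psi_z(\theta)\Big).$$

The first three derivatives have norms at most $Cc_0$, $Cc_0\omega(\rho)$ and $Cc_0\omega(\rho)/\rho$, respectively. Concavity gives $\omega(t)\ge\omega(\rho)\min(1,t/\rho)$. Hence Assumptions 2 and 4 hold for small $c_0$.

For $\theta^*\in\mathcal C$, the reward of a unit vector is exactly zero unless $|\langle a,\theta^*-x\rangle|>h$. We call playing such a vector a *hit*. The best reward is at least $L(|\theta^*-x|-h)$.

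*The contexts.* Let $G_{n,i}$ be $\kappa\sigma$ times the sum of $Y_k+1$ over the rounds $k<n$ in which probe $i$ was played. The context of an ordinary round is $X_n=\sigma\tanh G_n$, taken coordinatewise.

*An auxiliary experiment.* Let $k_0=\lfloor c_1\Psi\rfloor$ for a small constant $c_1$. In the auxiliary experiment, unit vectors return pure noise, and play stops just before the response to the $(k_0+1)$-st probe. Couple it with the real experiment through the same parameter, noise and internal randomness. The two agree up to the first hit.

In the auxiliary experiment, $G_n$ is the sum of a drift and a martingale. The drift has $\ell_1$ norm at most $\kappa^2\sigma^2k_0\le c_1d$. The martingale has expected squared Euclidean norm at most $c_1d$. Doob's inequality gives
$$\mathbb E\max_n\|G_n\|_1\le(c_1+2\sqrt{c_1})\,d .$$
For small $c_1$, it follows that with probability at least $9/10$,
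$$\|G_n\|_1\le d/100\quad\text{for all }n.\tag{EC.6}$$

*Hits are rare.* Consider an auxiliary history before an ordinary round $n$ with $\|G_n\|_1\le d/100$. Because $\theta_i^2=\sigma^2$ on $\mathcal Q$, the likelihood is proportional to $\exp(\langle G_n,\theta\rangle/\sigma)$. So the posterior on $\mathcal C$ is proportional to
$$v(\theta)=\prod_{i=1}^d\big(1+X_{n,i}\theta_i/\sigma^2\big)\le e^{\|G_n\|_1}\le e^{d/100}.$$
Relative to the uniform distribution on $\mathcal Q$, the function $v$ is the density of a product distribution $\nu$ with mean $X_n$. Its superlevel sets in $\mathcal Q$ are cut out by half-spaces. Integrating Lemma EC.1 over the levels of $v$, we obtain for every open half-space $F$
$$\Big|\frac1{|\mathcal C|}\sum_{z\in\mathcal C\cap F}v(z)-\nu(F)\Big|\le e^{d/100}e^{-d/50}=e^{-d/100}.$$
In particular, the average of $v$ over $\mathcal C$ is at least $1/2$.

For any unit vector $a$, the set $\{\theta:|\langle a,\theta-X_n\rangle|>h\}$ is a union of two half-spaces. By Hoeffding's inequality, its $\nu$-measure is at most $2e^{-h^2/(2\sigma^2)}=1/(40N)$. The conditional probability of a hit is therefore at most
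$$2\Big(\frac1{40N}+2e^{-d/100}\Big)\le\frac1{10N},$$
where we used $N\le e^{d/200}$ and $d\ge d_0$. By a union bound, with probability at least $4/5$, condition (EC.6) holds and no hit occurs.

*The regret.* On this event the two experiments agree. If the policy plays more than $k_0$ probes, its regret is at least $c_1\Psi/2$. Otherwise, every unit vector it plays earns zero, while
$$|\theta^*-X_n|^2\ge\sum_i(\sigma-|X_{n,i}|)^2\ge\sigma^2\big(d-2\|G_n\|_1\big)\ge\rho^2/4 .$$
In that case every round costs at least $L\rho/4$. The expected regret is thus at least $c\min(\Psi,NL\rho)$.

Finally, $NL\rho\ge cN\rho^2\omega(\rho)\sqrt{d/\log N}$, and $\Psi\ge N\rho^2\omega(\rho)\sqrt d$ by (1). This proves the claim. □

### EC.3.4. Proof of Theorem 1

The upper bound is Theorem 2. For the lower bound, suppose first that $\sqrt d\,\omega(\rho)\le30\sqrt{\log N}$. Then (1) gives $N\rho^2\ge c\Psi/\sqrt{\log N}$, and Theorem 3(I) applies.

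Otherwise, $\omega\le2$ forces $\log N\le d/225$, and (1) gives $N\rho^2\sqrt d\,\omega(\rho)\ge\Psi/2$. Theorem 3(II) then gives the bound. □
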